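# Canonical fillings and high-dimensional expansion for spanning trees, forests, and matroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend the method of canonical paths from the edge exchange graph to all skeleta of the underlying polytope. Let $P$ be the convex hull of the bases, the independent sets, or the spanning sets of a matroid on $m\ge2$ elements. For $0\le d<\dim P$ we construct random fillings of the $d$-faces of $P$ with congestion at most $m^{46(2d+1)}$. Hence $P$ has inverse polynomial coboundary expansion in every fixed dimension, over all abelian groups and, for $d=1$, over all groups. This is a higher-dimensional form, with polynomial loss, of the Mihail–Vazirani inequality for matroids, and it makes Maurer's homotopy theorem quantitative. The bounds hold for arbitrary positive weights on the elements, if each face gets the weight of its lightest vertex. We also prove a topological overlap theorem with constant $m^{-O(d)}$, where the exponent has the optimal order. The results apply in particular to spanning trees, forests, and connected spanning subgraphs.

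**Keywords:** spanning trees, forests, matroid polytopes, canonical paths, coboundary expansion, topological overlap, transport of measure

## 1 Introduction

The spanning trees of a graph can be sampled by exchanging one edge at a time. The transition graph of this Markov chain is the 1-skeleton of the spanning tree polytope, and the chain mixes rapidly because this graph has no small cuts. A classical way to exclude small cuts is to join all pairs of states by *canonical paths*, or by a multicommodity flow, so that no transition is used too often (see Sinclair (1992)). The load of a transition is usually bounded by a *coding*: a position on a path, together with one further state, determines the two ends of the path.

Following a suggestion of Jerrum (1998), Fehrenbach and Rüschendorf (2005) studied such flows for spanning trees. They use the paths of Cordovil and Moreira (1993) and code a tree $B$ on the path from $X$ to $Y$ by the complementary tree $X\oplus Y\oplus B$ (see also the last remark of section 6). The uniform distributions on forests and on connected spanning subgraphs were left open there. Rapid mixing for balanced matroids had been shown by Feder and Mihail (1992). The general case was settled with log-concave polynomials by Anari, Liu, Oveis Gharan, and Vinzant (2019). They proved the conjecture of Mihail and Vazirani that the exchange graph of every matroid has edge expansion at least 1.

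These results quantify the connectedness of the graph of a polytope. But the 2-skeleton of a polytope is simply connected, and in general the $(d+1)$-skeleton is $d$-connected. For matroid bases the first fact is the homotopy theorem of Maurer (1973): every closed sequence of exchanges can be contracted across triangles and squares (see Ding and Kim (2026) for the polyhedral proof). We ask whether these contractions, like canonical paths, can be chosen with small congestion.

The corresponding notion of expansion is due to Linial and Meshulam (2006) and Gromov (2010). Let $P$ be a polytope with vertex set $\Omega$ and let $\mu$ be a positive probability measure on $\Omega$. We give a face $F$ the weight

$$w(F):=\min\{\mu(v): v\in F\cap\Omega\}. \tag{1.1}$$

For an edge this is, up to a common factor, its capacity in the Metropolis chain. A $d$-cochain $\alpha$ assigns to each oriented $d$-face an element of an abelian group $\Gamma$. Let $\delta\alpha$ be its cellular coboundary and let $\|\alpha\|$ be the total weight of the faces on which $\alpha\ne0$. The *coboundary expansion* is

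$$h_d(P,\mu;\Gamma):=\min_\alpha\frac{\|\delta\alpha\|}{\min_\beta\|\alpha-\delta\beta\|}, \tag{1.2}$$

where $\alpha$ ranges over the $d$-cochains that are not coboundaries. For $d=0$ the coboundaries are the constants. For uniform $\mu$ the norms just count faces, and $h_0(P,\mu;\mathbb Z_2)$ is the edge expansion.

For $d\ge1$, good bounds are known for some matroid polytopes with a product structure. These are simplices (Meshulam and Wallach (2009), Gromov (2010)) and cubes and products of simplices (Gromov (2010), Kozlov and Meshulam (2019)). Lubotzky, Meshulam, and Mozes (2016) treat basis-transitive matroids, and Dikstein and Dinur (2023) treat homogeneous geometric lattices. These two papers use symmetry and concern different complexes, whose vertices are the elements or the flats. In our complex the vertices are the states of the Markov chain. We know of no earlier inverse polynomial bound on $h_1$, even for spanning trees.

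In this paper we prove such a bound in every fixed dimension. Let $\Omega$ be the family of bases, of independent sets, or of spanning sets of a matroid on $m\ge2$ elements. Let $\mu(A)$ be proportional to $\prod_{e\in A}\lambda_e$ with arbitrary $\lambda_e>0$. We show that

$$h_d(P,\mu;\Gamma)\ \ge\ m^{-46(2d+1)},\qquad 0\le d<\dim P, \tag{1.3}$$

for every nontrivial abelian group $\Gamma$. For $d=1$ the corresponding statement holds for all groups. We also show that for $1\le d\le\dim P$ and every continuous map $f$ from the $d$-skeleton of $P$ to $\mathbb R^d$ there is a point $y$ with

$$\mu\{v: v\text{ is a vertex of a $d$-face }F\text{ with }y\in f(F)\}\ \ge\ m^{-25(d+1)}. \tag{1.4}$$

Note that $|\Omega|$ is typically exponential in $m$. The exponent in (1.4) must grow linearly in $d$. We have not optimized the numerical constants. For $d=0$ the bound (1.3) is weaker than the known ones, and for $d\ge1$ we do not know whether it can be made independent of $m$.

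The proof moves the coding to Gaussian space, where it becomes exact. If $G,G'$ are independent standard Gaussian vectors, then so are the position $\cos\theta\,G+\sin\theta\,G'$ on the arc between them and its code $-\sin\theta\,G+\cos\theta\,G'$. This is the rotation argument of Maurey and Pisier (see Pisier (1986)). We carry these arcs to $P$ by a continuous map, composed of the heat flow transport of Kim and Milman (2012) and a projection onto $P$. Since the arcs depend continuously on their starting points, they sweep out fillings of whole faces. The passage from random fillings to expansion is Gromov's method of cones, as developed by Lubotzky, Meshulam, and Mozes (2016).

In section 2 we define canonical fillings for a general 0/1-polytope. Section 3 contains the Gaussian coding. In section 4 we construct the fillings and bound their congestion, and in section 5 we deduce expansion and overlap. Matroids enter only in the final section, through a known covariance bound.

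## 2 Fillings in 0/1-polytopes

Let $m\ge2$. We identify a subset $A$ of an $m$-element set with the vector that equals $\frac12$ on $A$ and $-\frac12$ elsewhere. We write $|\cdot|$ for the Euclidean norm and $|u\oplus v|$ for the Hamming distance. For $u,v\in\{-\frac12,\frac12\}^m$,

$$|u-v|^2=\|u-v\|_1=|u\oplus v|,\qquad \langle u,v-u\rangle=-\tfrac12|u\oplus v|. \tag{2.1}$$

Let $\Omega\subset\{-\frac12,\frac12\}^m$ be nonempty and $P:=\operatorname{conv}\Omega$. We regard $P$ as the cell complex of its nonempty faces, including $P$ itself. The set of $d$-faces is $P(d)$ and the $d$-skeleton is $P^{(d)}$. Let $\ell\ge1$ be an integer such that $|u\oplus v|\le\ell$ for every edge $uv$ of $P$.

The *star* $\operatorname{st}(v)$ of $v\in\Omega$ is the set of $p\in P$ such that the smallest face containing $p$ also contains $v$. It is open in $P$. The smallest subcomplex containing a set $X\subset P$ has $v$ as a vertex exactly when $X$ meets $\operatorname{st}(v)$.

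In sections 2–5, $\mu$ is a positive probability measure on $\Omega$ with the following two properties.

**(A)** There is $\kappa>0$ such that for every $x\in\mathbb R^m$ the measure $\mu_x(v)\propto\mu(v)e^{\langle x,v\rangle}$ has covariance matrix $\operatorname{Cov}(\mu_x)\preceq\kappa I$.

**(B)** There are $\omega\in\mathbb R^m$ and $b\ge m$ such that $\mu(u)\le\mu(v)\,e^{\langle\omega,u-v\rangle}\,b^{|u\oplus v|}$ for all $u,v\in\Omega$.

Property (A) is the semi-log-concavity of Eldan and Shamir (2022). None of our bounds will depend on $\omega$. We shall often use

$$\sum_{u\in\Omega}b^{-|u\oplus v|}\le(1+1/b)^m<3. \tag{2.2}$$

**Definition 2.1 (Canonical fillings)** *A system of fillings in dimension $d$ is a continuous map $H:P^{(d)}\times[0,1]\to P$ such that*

- *$H(p,0)=p$ and $H(p,1)=o$ for all $p$, where $o$ is some vertex,*
- *$H(P^{(j)}\times[0,1])\subset P^{(j+1)}$ for $0\le j\le d$.*

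*The filling $K_H(F)$ of a face $F$ is the smallest subcomplex containing $H(F\times[0,1])$. For $d<\dim P$ and a random system $H$ taking finitely many values, the congestion is*

$$\varrho(H):=\max_{F'\in P(d+1)}\frac1{w(F')}\sum_{F\in P(d)}w(F)\Pr\big(F'\subset K_H(F)\big). \tag{2.3}$$

For $d=0$ we get a path from each vertex to $o$. Joining two such paths and averaging gives a multicommodity flow with demands $\mu(u)\mu(v)$ and load at most $2\varrho(H)w(F')$ on each edge $F'$. For $d=1$ the system also fills, with 2-faces, the loop formed by an edge and the paths from its two ends.

We need three elementary facts. For a face $F$ let $J(F)$ be the set of coordinates that are not constant on $F$. Let $Q(F)$ be the set of points of $[-\frac12,\frac12]^m$ that agree with $F$ outside $J(F)$.

**Lemma 2.2** *If $F\in P(d)$, then $|J(F)|\le\ell d$. Every vertex lies in at most $m^{\ell d}$ faces of dimension $d$.*

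**Proof:** At any vertex $v$ of $F$ there are $d$ edges of $F$ with linearly independent directions. They determine the affine hull of $F$ and hence $F$. Each of them changes at most $\ell$ coordinates, and $v$ has at most $m^\ell$ neighbours. □

**Lemma 2.3** *There is a continuous map $\xi:P\to[-\frac12,\frac12]^m$ with the following property. If $F$ is a face and $p\in F$, then $\xi(p)\in Q(F)$ and all maximizers of $\langle\xi(p),\cdot\rangle$ on $P$ lie in $F$.*

**Proof:** For a face $F$ choose a vector $\zeta$ whose set of maximizers on $P$ is $F$. Let $\xi_F\in Q(F)$ agree with $\eta\zeta$ on $J(F)$, where $\eta>0$ is small. Then every vertex maximizing $\langle\xi_F,\cdot\rangle$ agrees with $F$ outside $J(F)$. On such vertices this function differs from $\eta\langle\zeta,\cdot\rangle$ by a constant. So the set of maximizers of $\xi_F$ is $F$.

Map the barycentre of $F$ to $\xi_F$ and extend affinely on the barycentric subdivision. If $p\in F$, then $\xi(p)$ is a convex combination with positive coefficients of $\xi_{F_0},\dots,\xi_{F_k}$ for a chain $F_0\subset\dots\subset F_k\subset F$. It lies in $Q(F)$, and its set of maximizers is $\bigcap_iF_i=F_0$. □

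The third fact is the cellular approximation theorem with carriers.

**Lemma 2.4** *Let $X$ be a finite polytopal complex and let $H:X\to P$ be continuous and cellular on a subcomplex $X_0$. For a cell $\sigma$ let $K(\sigma)$ be the smallest subcomplex of $P$ containing $H(\sigma)$. Then there is a continuous $H':X\to P$ that agrees with $H$ on $X_0$ and maps every $j$-cell $\sigma$ into the $j$-skeleton of $K(\sigma)$.*

**Proof:** By induction on the dimension we construct a homotopy from $H$ to $H'$ that is stationary on $X_0$ and moves each cell $\sigma$ inside $K(\sigma)$. Let $\sigma$ be a $j$-cell not in $X_0$. The homotopy is already defined on the $j$-disc $(\sigma\times\{0\})\cup(\partial\sigma\times[0,1])$. It maps this disc into $K(\sigma)$, since $K(\tau)\subset K(\sigma)$ for $\tau\subset\sigma$, and it maps the boundary of the disc into the $(j-1)$-skeleton.

The pair $(K(\sigma),K(\sigma)^{(j)})$ is $j$-connected (Hatcher (2002), section 4.1). So the map on the disc is homotopic in $K(\sigma)$, relative to its boundary, to a map into $K(\sigma)^{(j)}$. This homotopy gives the required extension to $\sigma\times[0,1]$. □

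## 3 A Gaussian coding

Let $\gamma$ denote both the standard Gaussian measure on $\mathbb R^m$ and its density. We fix

$$t:=32\log b,\qquad s:=\sqrt t,\qquad L:=e^{\kappa t/2}=b^{16\kappa},\qquad \varepsilon:=\frac{s}{32L}. \tag{3.1}$$

Since $b\ge2$, we have $s>4.7$ and $\varepsilon^{-1}\le7L$. Let $\nu$ be the measure with density $\sum_{v\in\Omega}\mu(v)\gamma(y-sv)$.

The next lemma uses the construction of Kim and Milman (2012). Its Lipschitz constant is estimated through covariances as in Mikulincer and Shenfeld (2023). We include the short proof.

**Lemma 3.1** *There is a diffeomorphism $T$ of $\mathbb R^m$ that maps $\gamma$ to $\nu$ and satisfies*

$$|g-g'|\le|T(g)-T(g')|\le L|g-g'|\qquad\text{for all }g,g'. \tag{3.2}$$

**Proof:** Let $a(x)$ be the mean of $\mu_x$. The map $a$ is smooth and bounded, and its derivative is $\operatorname{Cov}(\mu_x)$. For $0\le r\le s$ put $p_r(y):=\sum_v\mu(v)\gamma(y-rv)$. All $v\in\Omega$ have the same norm, so $\mu(v)\gamma(y-rv)=p_r(y)\mu_{ry}(v)$. Therefore

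$$\partial_rp_r(y)=-\operatorname{div}\sum_v\mu(v)\gamma(y-rv)\,v=-\operatorname{div}\big(p_r(y)a(ry)\big).$$

Let $T_r$ be the flow of $\dot y=a(ry)$ with $T_0=\mathrm{id}$. By the last equation and Liouville's formula, $p_r(T_r(g))\det DT_r(g)$ does not depend on $r$. Hence $T:=T_s$ maps $\gamma$ to $\nu$.

For two trajectories $y,y'$, property (A) gives

$$0\le\frac{d}{dr}|y-y'|^2=2\langle y-y',a(ry)-a(ry')\rangle\le2\kappa r|y-y'|^2.$$

Integration over $[0,s]$ yields (3.2). □

To return to the polytope we define the continuous map

$$R(y):=\text{the point of }P\text{ nearest to }sy+2\omega. \tag{3.3}$$

The factor 2 makes the following estimate independent of $\omega$. For $S\subset\mathbb R^m$ let $S^\eta$ be the closed $\eta$-neighbourhood of $S$.

**Lemma 3.2** *Let $v\in\Omega$ and $S_v:=R^{-1}(\operatorname{st}(v))$. Every $y\in S_v^{s/16}$ satisfies*

$$\langle sy+2\omega,v-u\rangle\ge-\frac t8|u\oplus v|\qquad\text{for all }u\in\Omega. \tag{3.4}$$

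*Furthermore, $\nu(S_v^{s/16})\le3\mu(v)$.*

**Proof:** Fix $u\in\Omega$ and put $k:=|u\oplus v|$. Let $y'\in S_v$ and $q:=R(y')$. The linear function $\langle sy'+2\omega-q,\cdot\rangle$ attains its maximum on $P$ at $q$. It therefore attains it on the whole smallest face containing $q$, and in particular at $v$. Thus

$$\langle sy'+2\omega,v-u\rangle\ge\langle q,v-u\rangle\ge-\frac k2\ge-\frac{tk}{16}.$$

Moving $y'$ by at most $s/16$ changes the left side by at most $t\sqrt k/16\le tk/16$. This proves (3.4).

Now let $y=su+G$ with $G$ standard Gaussian. The variable $N:=s\langle G,v-u\rangle$ is centred normal with variance $tk$. By (2.1), inequality (3.4) for this $u$ says that

$$N\ge\tfrac38tk+2\langle\omega,u-v\rangle.$$

By Markov's inequality for $e^{N/2}$, this has probability at most

$$\exp\big(\tfrac18tk-\tfrac3{16}tk-\langle\omega,u-v\rangle\big)=b^{-2k}e^{-\langle\omega,u-v\rangle}.$$

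We multiply by $\mu(u)$ and sum over $u$. By (B) and (2.2) the sum is at most $\mu(v)\sum_ub^{-|u\oplus v|}\le3\mu(v)$. □

Put $\Phi:=R\circ T$ and $U_v:=\Phi^{-1}(\operatorname{st}(v))$. Since $2\varepsilon L=s/16$, the two lemmas give

$$\gamma(U_v^{2\varepsilon})\le3\mu(v)\qquad\text{for all }v\in\Omega. \tag{3.5}$$

For $g,g'\in\mathbb R^m$ let $\operatorname{arc}(g,g'):=\{\cos\theta\,g+\sin\theta\,g':0\le\theta\le\pi/2\}$. The following estimate takes the place of the injectivity of a coding.

**Proposition 3.3** *If $G,G'$ are independent standard Gaussian vectors, then for all $v\in\Omega$*

$$\Pr\big(\operatorname{arc}(G,G')\cap U_v^\varepsilon\ne\emptyset\big)\le36\sqrt m\,L\,\mu(v).$$

**Proof:** Put $G_\theta:=\cos\theta\,G+\sin\theta\,G'$. Its derivative is the code $\bar G_\theta:=-\sin\theta\,G+\cos\theta\,G'$. For each $\theta$ these two vectors are independent and standard Gaussian.

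Let $\chi:\mathbb R^m\to[0,1]$ be $\varepsilon^{-1}$-Lipschitz, equal to 1 on $U_v^\varepsilon$ and equal to 0 outside $U_v^{2\varepsilon}$. Then

$$\max_\theta\chi(G_\theta)\le\chi(G)+\varepsilon^{-1}\int_0^{\pi/2}|\bar G_\theta|\,\mathbf 1\{G_\theta\in U_v^{2\varepsilon}\}\,d\theta.$$

By independence and (3.5), the expectation of the right side is at most

$$3\mu(v)\Big(1+\frac\pi2\cdot7L\sqrt m\Big)\le36\sqrt m\,L\,\mu(v).\qquad\square$$

## 4 Bounding the congestion

Fix $0\le d<\dim P$ and put $D:=\ell d$.

**Construction of the fillings:** Let $Z$ be a standard Gaussian vector conditioned on $\|Z\|_\infty\le s/4$. A standard normal variable exceeds $s/4$ in absolute value with probability at most $e^{-t/32}=1/b$. So the conditioning event has probability at least $(1-1/m)^m\ge\frac14$. Let $G'$ be a standard Gaussian vector independent of $Z$. The same pair $(Z,G')$ is used for all faces.

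We first claim that there is $r_0\ge s$ such that

$$R(r_0\xi(p)+z)\in F\qquad\text{for all faces }F,\ p\in F,\ \|z\|_\infty\le s/4. \tag{4.1}$$

By Lemma 2.3 and compactness there is $\eta>0$ such that

$$\max_{u\in\Omega}\langle\xi(p),u-v\rangle\ge\eta$$

whenever $p\in F$ and $v\in\Omega\setminus F$. For large $r_0$, inequality (3.4) therefore fails at $y=r_0\xi(p)+z$ for every such $v$. Thus all vertices of the smallest face containing $R(y)$ lie in $F$, which is (4.1).

We move each point $p\in P^{(d)}$ in four stages:

1) along the segment from $p$ to $R(r_0\xi(p)+Z)$;

2) along $R(r\xi(p)+Z)$, as $r$ decreases from $r_0$ to $s$;

3) along $\Phi\big(\cos\theta\,T^{-1}(s\xi(p)+Z)+\sin\theta\,G'\big)$, as $\theta$ increases from $0$ to $\pi/2$;

4) along the segment from $\Phi(G')$ to a vertex $o$ of the smallest face containing $\Phi(G')$, with the same $o$ for all $p$.

The stages fit together to a homotopy from the inclusion of $P^{(d)}$ to the constant map $o$. Let $K(F)$ be the smallest subcomplex that contains the tracks of all points of $F$.

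By (4.1), stage 1 stays in $F$. Stage 4 stays in a face that has already been reached in stage 3. So if $v\in K(F)$, at least one of the following events occurs:

- $E_1(F,v)$: $v\in F$, or some $p\in F$ visits $\operatorname{st}(v)$ in stage 2;
- $E_2(F,v)$: some $p\in F$ visits $\operatorname{st}(v)$ in stage 3.

When $\omega$ is large, stage 2 may travel far from $F$. The next lemma shows that it then moves to much heavier vertices, which can carry the load.

**Lemma 4.1** *For every $v\in\Omega$ and every value of $Z$,*

$$\sum_{F\in P(d)}w(F)\,\mathbf 1_{E_1(F,v)}\le3b^{17D}\mu(v).$$

**Proof:** We show that on $E_1(F,v)$ there is a vertex $u$ of $F$ with

$$\mu(u)\le b^{16D-|u\oplus v|}\mu(v). \tag{4.2}$$

If $v\in F$, take $u=v$. Otherwise $y=r\xi(p)+Z$ lies in $S_v$ for some $p\in F$ and $r\ge s$. Let $u\in\Omega$ maximize $\langle\xi(p),\cdot\rangle$ and put $k:=|u\oplus v|$. By Lemma 2.3, $u\in F$. The vector $\xi(p)-u$ has at most $D$ nonzero coordinates, each of absolute value at most 1. With (2.1) we get

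$$\langle\xi(p),v-u\rangle\le\min\{0,\,D-k/2\}.$$

Since $r\ge s$, it follows that

$$sr\langle\xi(p),v-u\rangle\le t\langle\xi(p),v-u\rangle\le t(D-k/2).$$

Also $s\langle Z,v-u\rangle\le tk/4$. Inserting both estimates in (3.4) gives

$$\langle\omega,u-v\rangle\le\frac{tD}2-\frac{tk}{16}=(16D-2k)\log b.$$

Now (B) implies (4.2).

We have $w(F)\le\mu(u)$, and each $u$ lies in at most $m^D\le b^D$ faces of dimension $d$. Summing (4.2) with the help of (2.2) proves the lemma. □

**Lemma 4.2** *For every $v\in\Omega$,*

$$\sum_{F\in P(d)}w(F)\Pr\big(E_2(F,v)\big)\le144\sqrt m\,L\,(b^{30}L)^D\mu(v).$$

**Proof:** Put $\psi(y):=\Pr\big(\operatorname{arc}(T^{-1}(y),G')\cap U_v^\varepsilon\ne\emptyset\big)$. By Lemma 3.1 and Proposition 3.3,

$$\int\psi\,d\nu\le36\sqrt m\,L\,\mu(v). \tag{4.3}$$

Fix $F\in P(d)$ and a vertex $u_F$ of $F$. Divide each side of the cube $Q(F)$ into $\lceil16L\sqrt m\rceil\le b^5L$ equal parts, and let $N(F)$ be the set of centres of the small cubes. Then $|N(F)|\le(b^5L)^D$, and every point of $Q(F)$ is within $1/(32L)=\varepsilon/s$ of $N(F)$.

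Suppose that $p\in F$ visits $\operatorname{st}(v)$ in stage 3, and let $q\in N(F)$ be nearest to $\xi(p)$. By (3.2) the map $T^{-1}$ is 1-Lipschitz. Hence $\operatorname{arc}(T^{-1}(sq+Z),G')$ meets $U_v^\varepsilon$. This shows

$$\Pr\big(E_2(F,v)\big)\le\sum_{q\in N(F)}\mathbb E\,\psi(sq+Z). \tag{4.4}$$

The density of $sq+Z$ at $y=sq+z$ is at most $4\gamma(z)$, and it vanishes unless $\|z\|_\infty\le s/4$. For such $z$,

$$\gamma(y-su_F)=\gamma(z)\exp\Big(-s\langle z,q-u_F\rangle-\frac t2|q-u_F|^2\Big)\ge\gamma(z)e^{-3tD/4}=\gamma(z)b^{-24D}.$$

So (4.4) implies

$$w(F)\Pr\big(E_2(F,v)\big)\le4(b^{29}L)^D\int\psi(y)\,\mu(u_F)\gamma(y-su_F)\,dy.$$

Each vertex occurs as $u_F$ for at most $b^D$ faces $F$. The sum over $F$ is therefore at most $4(b^{30}L)^D\int\psi\,d\nu$, and (4.3) completes the proof. □

**Theorem 4.3** *Suppose that $\mu$ satisfies (A) and (B) and that the edges of $P$ have Hamming length at most $\ell$. For $0\le d<\dim P$ there is a random system of fillings $H$ in dimension $d$ with*

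$$\varrho(H)\le\varrho_d:=b^{(16\kappa+30)(\ell d+1)}. \tag{4.5}$$

**Proof:** Since $3+144\sqrt m\le b^8$, Lemmas 4.1 and 4.2 give

$$\sum_{F\in P(d)}w(F)\Pr\big(v\in K(F)\big)\le b^8L(b^{30}L)^D\mu(v)\le\varrho_d\,\mu(v) \tag{4.6}$$

for every $v\in\Omega$.

The family $(K(F))_F$ is a measurable function of $(Z,G')$, because the condition that $K(F)$ contains a given face is open. It takes finitely many values. For each value choose one homotopy that produces it, and apply Lemma 2.4 with $X=P^{(d)}\times[0,1]$ and $X_0=P^{(d)}\times\{0,1\}$. We obtain a random system of fillings $H$ with $K_H(F)\subset K(F)$ for all $F$.

Given $F'\in P(d+1)$, let $v$ be a vertex of $F'$ with $\mu(v)=w(F')$. If $F'\subset K_H(F)$, then $v\in K(F)$. So (4.5) follows from (4.6). □

## 5 Expansion and overlap

We keep the assumptions of Theorem 4.3. The first consequence follows by the cone argument; compare Proposition 2.3 of Lubotzky, Meshulam, and Mozes (2016).

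**Theorem 5.1**

*a) Let $0\le d<\dim P$ and let $\alpha$ be a $d$-cochain with values in an abelian group. Then there is a coboundary $\delta\beta$ with $\|\alpha-\delta\beta\|\le\varrho_d\|\delta\alpha\|$.*

*b) Let $\dim P\ge2$ and let $\Gamma$ be any group. Let $\alpha$ assign elements of $\Gamma$ to the oriented edges, with $\alpha(v,u)=\alpha(u,v)^{-1}$. Call a 2-face violated if the product of $\alpha$ around its boundary is not 1. Then there is $\beta:\Omega\to\Gamma$ such that the edges with $\alpha(u,v)\ne\beta(u)\beta(v)^{-1}$ have total weight at most $\varrho_1$ times that of the violated 2-faces.*

**Proof:** Let $H$ be the random system from Theorem 4.3.

a) The cellular homotopy $H$ induces a chain homotopy $c$. For each $j$-face $F$ with $j\le d$, the integral $(j+1)$-chain $c(F)$ is supported on $K_H(F)$, and

$$\partial c(v)=v-o,\qquad \partial c(F)+c(\partial F)=F\quad(j\ge1).$$

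For $d\ge1$ put $\beta:=\alpha\circ c$. For $d=0$ let $\delta\beta$ be the constant $\alpha(o)$. In both cases

$$(\alpha-\delta\beta)(F)=\delta\alpha(c(F))\qquad\text{for all }F\in P(d).$$

The right side vanishes unless $K_H(F)$ contains a face $F'$ with $\delta\alpha(F')\ne0$. Hence

$$\mathbb E\|\alpha-\delta\beta\|\le\sum_{F':\,\delta\alpha(F')\ne0}\ \sum_{F\in P(d)}w(F)\Pr\big(F'\subset K_H(F)\big)\le\varrho_d\|\delta\alpha\|.$$

Some value of $H$ therefore gives the required $\beta$.

b) Take $d=1$. The product of $\alpha$ along a path between two vertices depends only on its homotopy class in the graph. Let $\beta(v)$ be this product for the path $H(v,\cdot)$ from $v$ to $o$.

For an edge $uv$, consider the loop that runs from $u$ to $v$, then to $o$, and back to $u$. The map $H$ contracts it in the 2-complex $K_H(uv)$. If this complex has no violated face, then $\alpha(u,v)\beta(v)\beta(u)^{-1}=1$. Now take expectations as in a). □

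For the second consequence we use the selection theorem of Gromov (2010); see also Matoušek and Wagner (2014).

**Theorem 5.2** *Fix $d\ge1$. For every continuous map from the $d$-skeleton of the simplex on $N$ vertices to $\mathbb R^d$, some point lies in the images of at least a fraction $1/(d+1)!-o(1)$ of the $d$-faces. Here $o(1)\to0$ as $N\to\infty$, uniformly in the map.*

We transfer this to $P$ by rotating $d+1$ Gaussian vectors instead of two.

**Theorem 5.3** *Suppose that $\mu$ satisfies (A) and (B). Let $1\le d\le\dim P$ and let $f:P^{(d)}\to\mathbb R^d$ be continuous. Denote by $W(y)$ the set of vertices of those $d$-faces $F$ for which $y\in f(F)$. Then for some $y\in\mathbb R^d$,*

$$\mu(W(y))\ge b^{-(16\kappa+9)(d+1)}.$$

**Proof:** Let $G_1,\dots,G_N$ be independent standard Gaussian vectors, each conditioned on $|G_i|^2\le2m$. By Markov's inequality this event has probability at least $\frac12$. For $x$ in the standard simplex in $\mathbb R^N$ put

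$$\Psi(x):=\Phi\Big(|x|^{-1}\sum_ix_iG_i\Big).$$

For a face $\sigma$ of the simplex let $K(\sigma)$ be the smallest subcomplex containing $\Psi(\sigma)$.

Fix a $d$-face $\sigma$. The map $x\mapsto\sum_{i\in\sigma}x_iG_i$ on $\mathbb R^{d+1}$ has Lipschitz constant at most $\sqrt{2m(d+1)}\le2m$. The unit sphere of $\mathbb R^{d+1}$ has an $(\varepsilon/m)$-net of size at most $(1+2m/\varepsilon)^{d+1}\le(15mL)^{d+1}$. If $v\in K(\sigma)$, then $\sum_{i\in\sigma}x_iG_i\in U_v^{2\varepsilon}$ for some point $x$ of this net. Without the conditioning this sum is standard Gaussian, and the conditioning increases probabilities by a factor of at most $2^{d+1}$. By (3.5),

$$\Pr\big(v\in K(\sigma)\big)\le3(30mL)^{d+1}\mu(v).$$

These events are independent for disjoint faces $\sigma$. So the variance of the fraction of $d$-faces $\sigma$ with $v\in K(\sigma)$ tends to 0 as $N\to\infty$. Since $\Omega$ is finite, for large $N$ we can fix the $G_i$ so that this fraction is at most $4(30mL)^{d+1}\mu(v)$ for all $v$ simultaneously.

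By Lemma 2.4 there is a continuous map $\Psi'$ on the $d$-skeleton of the simplex with $\Psi'(\sigma)\subset K(\sigma)^{(d)}$. We apply Theorem 5.2 to $f\circ\Psi'$. For large $N$ we get a point $y$ that lies in $f(\Psi'(\sigma))$ for at least a fraction $2/(3(d+1)!)$ of the $d$-faces $\sigma$.

For each such $\sigma$, the complex $K(\sigma)$ has a face of dimension at most $d$ whose image contains $y$. This face lies in a $d$-face of $P$, so its vertices belong to $W(y)$. Consequently

$$\frac{2}{3(d+1)!}\le4(30mL)^{d+1}\mu(W(y)).$$

Since $d\le m$ and $m\ge2$, we have $6(d+1)!\le(3m)^{d+1}$. Therefore

$$\mu(W(y))\ge(90m^2L)^{-(d+1)}\ge(b^9L)^{-(d+1)}.\qquad\square$$

## 6 Spanning trees, forests, and connected subgraphs

We now verify (A) for matroids. The following theorem is due to Anari, Oveis Gharan, and Vinzant (2018) for bases. For independent sets it is due to Anari, Liu, Oveis Gharan, and Vinzant (2018) and to Brändén and Huh (2020), who prove it for the homogenized polynomial.

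**Theorem 6.1** *If $\Omega$ is the family of bases or of independent sets of a matroid, then $g(\lambda):=\sum_{A\in\Omega}\prod_{e\in A}\lambda_e$ is log-concave on the positive orthant.*

Our main result follows.

**Theorem 6.2** *Let $\Omega$ be the family of bases, of independent sets, or of spanning sets of a matroid on $m\ge2$ elements. Let $P=\operatorname{conv}\Omega$ and $\mu(A)\propto\prod_{e\in A}\lambda_e$ with arbitrary $\lambda_e>0$, and let faces be weighted as in (1.1).*

*a) For $0\le d<\dim P$ there is a random system of fillings in dimension $d$ with congestion at most $m^{46(2d+1)}$.*

*b) For these $d$ and every nontrivial abelian group $\Gamma$, we have $h_d(P,\mu;\Gamma)\ge m^{-46(2d+1)}$. If $\dim P\ge2$, Theorem 5.1 b) holds for every group with $\varrho_1=m^{138}$.*

*c) For $1\le d\le\dim P$ and every continuous $f:P^{(d)}\to\mathbb R^d$ there is a point $y$ with $\mu(W(y))\ge m^{-25(d+1)}$.*

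**Proof:** The spanning sets are the complements of the independent sets of the dual matroid. Complementation is the map $v\mapsto-v$ and replaces $\lambda_e$ by $1/\lambda_e$. So it suffices to treat bases and independent sets.

Differentiation gives

$$\lambda_e\lambda_f\,\partial_e\partial_f\log g(\lambda)=\operatorname{Cov}(\mu)_{ef}-\mathbf 1\{e=f\}\,\mu\{A:e\in A\}.$$

By Theorem 6.1 this matrix is negative semidefinite, so $\operatorname{Cov}(\mu)\preceq I$. Passing to $\mu_x$ only changes $\lambda$. Thus (A) holds with $\kappa=1$. Property (B) holds with $\omega_e=\log\lambda_e$ and $b=m$.

By the greedy algorithm, the vertex maximizing a generic function $\langle x,\cdot\rangle$ depends only on the order and the signs of the coordinates of $x$. So the walls of the normal fan of $P$ lie in hyperplanes $x_e=x_f$ or $x_e=0$. Every edge of $P$ therefore changes at most two coordinates, and we may take $\ell=2$. Now apply Theorems 4.3, 5.1 and 5.3. □

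For the graphic matroid of a connected graph, the three families are the spanning trees, the forests, and the connected spanning subgraphs. The uniform distributions are the case $\lambda\equiv1$.

The 2-faces of $P$ are triangles and quadrilaterals. So the case $d=1$, $\lambda\equiv1$ is a quantitative form of Maurer's theorem: a labelling of the exchanges by group elements that is inconsistent on $N$ of these faces can be made consistent on all closed walks by changing at most $m^{138}N$ labels.

For example, consider a Markov chain whose transitions are the edges of $P$, with positive rates in both directions. Label each oriented edge by the ratio of its two rates. If Kolmogorov's cycle condition fails on only $N$ of the 2-faces, then the chain becomes reversible after changing the rates on at most $m^{138}N$ edges.

Fillings in dimension one also give ordinary expansion bounds for new state spaces. The next corollary is a quantitative version of the boundary connectivity principle of Timár (2013).

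**Corollary 6.3** *Let $P$ be as in Theorem 6.2 with $\dim P\ge2$. Partition $\Omega$ into two nonempty sets, each of which induces a subgraph of $P^{(1)}$ with edge expansion at least $\eta\in(0,1]$. Let $C$ be the set of edges between the two parts, and call two of them adjacent if they lie on a common 2-face. Then this graph on $C$ has edge expansion at least $\eta/(2m^{140})$.*

**Proof:** Let $S\subset C$ and let $N$ be the number of 2-faces that contain an edge of $S$ and an edge of $C\setminus S$. Two distinct edges lie on at most one common 2-face. So there are at least $N$ adjacent pairs between $S$ and $C\setminus S$.

Every 2-face has an even number of edges in $C$. Hence the $\mathbb Z_2$-cochain $\delta\mathbf 1_S$ is nonzero on at most $N$ faces. By Theorem 6.2 with $\lambda\equiv1$ there is $\beta:\Omega\to\mathbb Z_2$ such that $\delta\beta$ differs from $\mathbf 1_S$ on at most $m^{138}N$ edges.

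Inside the two parts $\mathbf 1_S$ vanishes. By their expansion we can make $\beta$ constant on each part by changing at most $m^{138}N/\eta$ values. This changes $\delta\beta$ on at most $m^{140}N/\eta$ edges, and afterwards $\delta\beta$ is $0$ or $\mathbf 1_C$. Thus $\min\{|S|,|C\setminus S|\}\le2m^{140}N/\eta$. □

The graph on $C$ has degree at most $3m^2$. By the conductance bound of Sinclair and Jerrum (1989), the chain that moves to each neighbour with probability $1/(6m^2)$ mixes in time polynomial in $m$ and $\eta^{-1}$.

**Remark:** The exponent in Theorem 6.2 c) must grow linearly in $d$. Take the independent sets of the free matroid on $m=dk$ elements with the uniform distribution, so that $P$ is a cube. Split the coordinates into $d$ blocks of size $k$ and let $f_i$ be the sum over the $i$th block. Every $v\in W(y)$ satisfies $|f_i(v)-y_i|\le d$ for all $i$. Hence, for every $y$,

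$$\mu(W(y))\le\Big(\frac{2d+1}{\sqrt k}\Big)^d=(2d+1)^d\Big(\frac dm\Big)^{d/2}.\qquad\square$$

**Remark:** The bounds of Theorem 6.2 also hold for the distribution $\mu(A)\propto\lambda^{|A|}|\mathrm{ST}(A)|$ on connected spanning subgraphs considered by Fehrenbach and Rüschendorf (2005). Here $\mathrm{ST}(A)$ is the set of spanning trees of $A$. If $g$ is the spanning tree polynomial, then

$$\sum_A|\mathrm{ST}(A)|\prod_{e\in A}x_e=g\Big(\Big(\frac{x_e}{1+x_e}\Big)_e\Big)\prod_e(1+x_e).$$

This is log-concave, because $\log g$ is concave and nondecreasing and $x/(1+x)$ is concave. So (A) holds with $\kappa=1$. Adding an edge to a connected spanning subgraph multiplies its number of spanning trees by a factor between 1 and $m$. So (B) holds with $\omega_e=\log\lambda$ and $b=m$. □

**Remark:** Our proofs use the idea of a complementary coding, but not Theorem 3.2 of Fehrenbach and Rüschendorf (2005), which cannot hold as stated. It asserts that the paths which visit $B$ with code $\bar B$ and then exchange $e$ have total weight 1 for every $e\in B\oplus\bar B$. In $K_4$ take $B=\{12,23,34\}$ and $\bar B=\{13,14,24\}$. If the tree and its code are both to remain trees, each of the edges $12$ and $34$ can only be exchanged with $14$. Weight 1 for $e=12$ and for $e=34$ thus forces weight at least 2 for $e=14$. The order of their mixing bound is not affected, since it also follows from Feder and Mihail (1992). □

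## References

Anari, N., K. Liu, S. Oveis Gharan, and C. Vinzant (2018). Log-concave polynomials III: Mason's ultra-log-concavity conjecture for independent sets of matroids. arXiv:1811.01600.

Anari, N., K. Liu, S. Oveis Gharan, and C. Vinzant (2019). Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid. In *Proceedings of the 51st ACM Symposium on Theory of Computing*. arXiv:1811.01816.

Anari, N., S. Oveis Gharan, and C. Vinzant (2018). Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids. In *Proceedings of the 59th IEEE Symposium on Foundations of Computer Science*.

Brändén, P. and J. Huh (2020). Lorentzian polynomials. *Ann. of Math. 192*, 821–891.

Cordovil, R. and M. Moreira (1993). Bases-cobases graphs and polytopes of matroids. *Combinatorica 13*, 157–165.

Dikstein, Y. and I. Dinur (2023). Coboundary and cosystolic expansion without dependence on dimension or degree. arXiv:2304.01608.

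Ding, C. and D. Kim (2026). A polyhedral approach to homotopy theorems in matroid theory. arXiv:2607.22993.

Eldan, R. and O. Shamir (2022). Log concavity and concentration of Lipschitz functions on the Boolean hypercube. *J. Funct. Anal. 282*.

Feder, T. and M. Mihail (1992). Balanced matroids. In *Proceedings of the 24th ACM Symposium on Theory of Computing*, pp. 26–38.

Fehrenbach, J. and L. Rüschendorf (2005). Analysis of Markov chain algorithms on spanning trees, rooted forests, and connected subgraphs. *Applicationes Mathematicae 32*.

Gromov, M. (2010). Singularities, expanders and topology of maps. Part 2: From combinatorics to topology via algebraic isoperimetry. *Geom. Funct. Anal. 20*, 416–526.

Hatcher, A. (2002). *Algebraic Topology*. Cambridge University Press.

Jerrum, M. (1998). Mathematical foundations of the Markov chain Monte Carlo method. In *Probabilistic Methods for Algorithmic Discrete Mathematics*, pp. 116–165. Springer.

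Kim, Y.-H. and E. Milman (2012). A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann. 354*, 827–862.

Kozlov, D. N. and R. Meshulam (2019). Quantitative aspects of acyclicity. *Res. Math. Sci. 6*. arXiv:1802.03210.

Linial, N. and R. Meshulam (2006). Homological connectivity of random 2-complexes. *Combinatorica 26*, 475–487.

Lubotzky, A., R. Meshulam, and S. Mozes (2016). Expansion of building-like complexes. *Groups Geom. Dyn. 10*. arXiv:1407.6303.

Matoušek, J. and U. Wagner (2014). On Gromov's method of selecting heavily covered points. *Discrete Comput. Geom. 52*. arXiv:1102.3515.

Maurer, S. B. (1973). Matroid basis graphs I. *J. Combin. Theory Ser. B 14*, 216–240.

Meshulam, R. and N. Wallach (2009). Homological connectivity of random $k$-dimensional complexes. *Random Struct. Algorithms 34*, 408–417.

Mikulincer, D. and Y. Shenfeld (2023). On the Lipschitz properties of transportation along heat flows. In *Geometric Aspects of Functional Analysis*, Volume 2327 of *Lecture Notes in Mathematics*, pp. 269–290. Springer.

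Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Volume 1206 of *Lecture Notes in Mathematics*, pp. 167–241. Springer.

Sinclair, A. (1992). Improved bounds for mixing rates of Markov chains and multicommodity flow. *Comb. Probab. Comput. 1*, 351–370.

Sinclair, A. and M. Jerrum (1989). Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation 82*, 93–133.

Timár, Á. (2013). Boundary-connectivity via graph theory. *Proc. Amer. Math. Soc. 141*, 475–480.
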